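# Multi-pass empirical risk minimization via overlapping Taylor windows: Optimal accuracy, the role of memory, and the value of shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set of $N$ records is shuffled once and scanned $p$ times by a learner that cannot store it. We determine how closely the learner can approximate the minimizer of a smooth, strongly convex empirical risk. The answer covers every fixed number of passes, every order of smoothness, and memory sizes from polylogarithmic to nearly linear. With Lipschitz gradients, the optimal distance is $N^{-(p+1)/2}$ throughout this range of memory. With Lipschitz Hessians and $S$ bits, it is $N^{-(2^p-1)}S^{-1/2}$. These rates are tight up to logarithmic factors when the dimension is at least $\log_2N$ and the dimension, record length and condition number are polylogarithmic. The algorithm expands the gradients around a sequence of estimates and averages each change of expansion over its own window of one pass. The lower bound holds for arbitrary algorithms with unlimited computation. We also find the optimal rate in worst-case order, which shows exactly how much shuffling is worth.

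## 1 Introduction

Large training sets are often shuffled once, written to storage, and read sequentially a few times. Consider records $z_1,\dots,z_N$ with losses $f_{z_i}$, such as regularized logistic losses. The goal is to compute

$$
\theta^\star=\arg\min_\theta F(\theta),\qquad F(\theta)=\frac1N\sum_{i=1}^N f_{z_i}(\theta). \tag{1}
$$

An error of order $N^{-1/2}$ is enough for prediction, but other tasks need more. One record moves $\theta^\star$ by about $1/N$, so leave-one-out analysis and the removal of a record's influence operate at or below that scale. We study the smallest error attainable with $p$ passes and $S$ bits of memory.

### 1.1 Related work and contribution

**Upper bounds on shuffled data.** At a constant condition number, shuffle-once SGD reaches distance $\widetilde O(1/(p\sqrt N))$ (Mishchenko et al., 2020). This is tight for constant step sizes (Safran and Shamir, 2020). Variance reduction gives geometric convergence in the number of passes (Shamir, 2016; Malinovsky et al., 2023). With random access, a constant number of passes' worth of gradients reduces the error by a power of $N$ (Hannah et al., 2018).

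For smoother losses, one pass can match the statistical performance of $\theta^\star$ (Frostig et al., 2015). Luo and Song (2020) obtain an asymptotic distance of order $1/N$ in generalized linear models. Following such an estimate with one Newton step per pass gives $N^{-2^{p-1}}$. The incremental Newton method also converges quadratically in passes, locally, but stores information about each record (Rodomanov and Kropotov, 2016).

Lower bounds for finite sums count oracle calls (Woodworth and Srebro, 2016; Arjevani and Shamir, 2017). They do not constrain a learner that reads the records themselves. To our knowledge, the optimal exponent has not been determined for any $p\ge2$.

> **Question 1:** What is the best accuracy that any algorithm can reach in $p$ passes over shuffled data?

**Influence of memory.** Memory lower bounds for regression typically concern budgets below about $d^2$ bits in dimension $d$ (Clarkson and Woodruff, 2009; Sharan et al., 2019). They leave open what happens when the learner can store many Hessians, or even $N^{0.99}$ records.

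> **Question 2:** How does the optimal accuracy depend on memory, up to nearly the size of the data?

**Random order and worst-case order.** For the median, the effect of random order was raised by Munro and Paterson (1980). With polylogarithmic memory, $\Theta(\log\log N)$ passes are necessary and sufficient in random order, exponentially fewer than in worst-case order (Chakrabarti et al., 2008; Guha and McGregor, 2009). The median minimizes a one-dimensional nonsmooth risk, and those results do not cover (1) for smooth losses.

> **Question 3:** How much does shuffling help in smooth empirical risk minimization?

**Main contributions.** We answer all three questions. Let the gradients have Hölder smoothness $\beta\ge1$. Thus $\beta=1$ means Lipschitz gradients and $\beta=2$ means Lipschitz Hessians. Define $A_0=0$ and

$$
A_p=1+\beta+\dots+\beta^{p-1},\qquad
\varepsilon_p(N,S)=\max\Big\{N^{-A_{p+1}/2},\; N^{-A_p}S^{(A_p-\beta^p)/2}\Big\}. \tag{2}
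$$

Theorems 1 and 2 show that $\varepsilon_p(N,S)$ is the optimal distance in random order (**Questions 1 and 2**). Theorem 3 shows that the optimum in worst-case order is $S^{-A_p/2}$ (**Question 3**). For $S=N^{\sigma+o(1)}$ with $0\le\sigma<1$, the optimal distance is $N^{-E+o(1)}$, with $E$ as follows.

| Smoothness | Random order | Worst-case order |
|---|---|---|
| $\beta=1$ | $(p+1)/2$ | $\sigma p/2$ |
| $\beta=2$ | $2^p-1+\sigma/2$ | $\sigma(2^p-1)/2$ |
| general $\beta$ | $\min\{A_{p+1}/2,\ A_p+\sigma(\beta^p-A_p)/2\}$ | $\sigma A_p/2$ |

With Lipschitz Hessians and small memory, two passes give $N^{-3}$ and three give $N^{-7}$. Newton refinement of a one-pass estimate gives $N^{-2}$ and $N^{-4}$.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced operator norms, and $\Theta$ is the closed unit ball of $\mathbb R^d$. We fix $\beta\ge1$ and $p\ge1$, and put $q=\lceil\beta\rceil-1$. Constants $c,C,C_0,\dots$, including those hidden in $O(\cdot)$, depend only on $\beta$ and $p$. For a vector field $g$, we write $T_ag$ for its Taylor polynomial of degree $q$ at $a$. Total variation distance is $\mathrm{TV}$. We often use

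$$A_{\ell+1}=1+\beta A_\ell=A_\ell+\beta^\ell .$$

## 2 Methodology

### 2.1 Preliminary

A record is a string of $w$ bits. The family $\{f_z\}$ and the number $N$ are known, and the data set is arbitrary. In the *random-order model*, one uniform permutation of the records is drawn, and every pass reads them in that order.

An algorithm with memory $S$ retains at most $S$ bits between records. Its updates may depend on the position in the stream and on a random seed, and may use unlimited computation. Its output $\widehat\theta$ is a function of the final state and the seed.

Write $g_z=\nabla f_z$ and $G=\nabla F$. For a set $I$ of stream positions, $g_I$ is the average of $g_z$ over the records at those positions.

### 2.2 Revisiting Taylor summaries

**Expansion at separate anchors.** A batch $I$ can be replaced by the polynomial $T_ag_I$, where the *anchor* $a$ is an estimate available when the batch is read. Summing these polynomials, each with its own anchor and its constant term retained, gives a surrogate for $G$. For $q=1$, this is the model of Rodomanov and Kropotov (2016) and the asynchronous decomposition of Liu et al. (2026).

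**Limitation.** If the anchors are at distance $r$ from $\theta^\star$, each record leaves a remainder of size $r^\beta$. These remainders may all point in the same direction, so averaging need not reduce them. In random order, however, their common part can be estimated from records read later, when a better anchor is known.

### 2.3 Overlapping-window decomposition

The algorithm stores the first $M$ records in a buffer $\mathcal B$. It chooses anchors $a_0,a_1,\dots$ at checkpoints $0=t_0<t_1<\cdots$, where time counts records over all passes. With the convention $T_{a_{-1}}=0$, we have the identity

$$
G=\sum_{i<j}(T_{a_i}-T_{a_{i-1}})G+(\mathrm{Id}-T_{a_{j-1}})G .
$$

The $i$-th difference can be accumulated as soon as $a_i$ is known. Its *window* at time $t$ is

$$I_i(t)=\{t_i+1,\dots,\min(t,t_i+N)\}.$$

At time $t_j$ we use the surrogate

$$
\widehat G_j=\sum_{i<j}(T_{a_i}-T_{a_{i-1}})\,g_{I_i(t_j)}+(\mathrm{Id}-T_{a_{j-1}})\,g_{\mathcal B}. \tag{3}
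$$

Windows run across pass boundaries. Once a window has length $N$, it contains every record exactly once, and its term is exact from then on.

Telescoping estimators of this kind appear in multilevel Monte Carlo (Giles, 2008) and recursive variance reduction (Nguyen et al., 2017). Correction by a stored subsample is related to Shamir et al. (2014) and Jordan et al. (2019). The rate (2) comes from the overlapping windows and their schedule.

**Storage.** Each window needs two lists of $O(d^{q+1})$ Taylor coefficients, and there are $O(\log N)$ windows.

### 2.4 Algorithm implementation

Let $M\le N/3$, and let $\mathcal D$ consist of the numbers $M,2M,4M,\dots$ that are at most $N/3$. The checkpoints are the points of $[0,pN]$ of the form

$$
\ell N,\qquad \ell N+k,\qquad \ell N-k\qquad(\ell\in\mathbb Z,\ k\in\mathcal D).
$$

List them as $0=t_0<\dots<t_J=pN$. Then $J=O(\log N)$, and consecutive checkpoints are at least $M$ apart.

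Let $\lambda$ be the strong convexity parameter of $F$. Put $\tau=N^{-A_{p+1}}$ and $\delta=\lambda\tau/(16\sqrt d)$, and define the grid $\Theta_\delta=\Theta\cap\delta\mathbb Z^d$. The routine $\mathrm{Solve}(\widehat G)$ starts at $\theta=0$ and repeats the following $\lceil(2/\lambda)\log(4/\tau)\rceil$ times: subtract $\widehat G(\theta)$, project onto $\Theta$, and round each coordinate toward zero to the grid.

**Algorithm 1.**

1. Store the first $M$ records, and set $a_0=\mathrm{Solve}(g_{\mathcal B})$.
2. Open window $0$. Replay the buffer as positions $1,\dots,M$, then continue with the stream.
3. For each record and each open window $i$, add the record's Taylor coefficients at $a_i$ and $a_{i-1}$ to that window's sums. Close a window after $N$ records.
4. At each checkpoint $t_j$ with $j\ge1$, set $a_j=\mathrm{Solve}(\widehat G_j)$ and open window $j$.
5. Output $\widehat\theta=a_J$.

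Our upper bounds assume conditions that imply $d/\lambda\le N$. Hence $O(\log N)$ bits per coefficient suffice to evaluate (3) to within $\lambda\tau/16$, and we use this precision.

## 3 Non-asymptotic theory

### 3.1 General results

**Assumption 1 (Smoothness).** For every $z$ and all $\theta,\theta'\in\Theta$,

$$
\max_{0\le i\le q}\|D^ig_z(\theta)\|\le1,\qquad
\|D^qg_z(\theta)-D^qg_z(\theta')\|\le\|\theta-\theta'\|^{\beta-q}.
$$

**Assumption 2 (Strong convexity).** The function $F$ is $\lambda$-strongly convex on $\Theta$ for a known $\lambda\in(0,1/4]$. Its minimizer $\theta^\star\in\Theta$ satisfies $G(\theta^\star)=0$.

Assumption 1 makes each $g_z$ $1$-Lipschitz. By Taylor's theorem, it also gives

$$
\|(g_z-T_ag_z)(\theta)\|\le\|\theta-a\|^\beta\qquad(a,\theta\in\Theta). \tag{4}
$$

Set $\kappa=\lceil C_0\,d\lambda^{-2}\log^3N\rceil$, where $C_0$ is a sufficiently large constant.

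**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold and $\kappa\le M\le N/3$. Algorithm 1 uses $p$ passes and $Mw+O(d^{\lceil\beta\rceil}\log^2N)$ bits. With probability at least $1-1/N$ over the order,

$$
\|\widehat\theta-\theta^\star\|\le\kappa^{A_{p+1}/2}\,\varepsilon_p(N,M).
$$

The algorithm evaluates derivatives at $O(\log N)$ points per record. The calls to Solve need $O(M\lambda^{-1}\log^2N)$ further evaluations in total. For $\beta=1$, it uses only gradients.

**Theorem 2 (Lower bound).** Let $N\ge C$, $d\ge\log_2N$ and $1\le S\le N/\log^5N$. There is a family of losses with records of $O(\log^2N)$ bits such that:

1. Every data set satisfies Assumptions 1 and 2 with $\lambda=1/4$, and each loss is $1/4$-strongly convex.
2. For every $p$-pass algorithm with memory $S$, there is a data set on which, in random order and with probability at least $9/10$,
$$
\|\widehat\theta-\theta^\star\|\ge(\log N)^{-C}\,\varepsilon_p(N,S).
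$$

The two terms in (2) have a common explanation. While the first $k$ records are read, $\theta^\star$ is known only to within $r=k^{-1/2}$. If these records do not fit in memory, their Taylor remainders leave an uncertainty of $r^\beta\sqrt k/N$. Each further pass applies this map once more. The resulting error is a power of $k$, so the worst choice is either $k\approx S$ or $k\approx N$.

**Theorem 3 (Worst-case order).**

1. Under the conditions of Theorem 1, a randomized algorithm with the same memory and number of passes attains $\|\widehat\theta-\theta^\star\|\le(\kappa/M)^{A_p/2}$ with probability at least $1-1/N$, in every order.
2. For $N,d,S$ as in Theorem 2, there is a family with $O(\log^2N)$-bit records and property 1 of that theorem for which the following holds. Every $p$-pass algorithm with memory $S$ has error at least $(\log N)^{-C}S^{-A_p/2}$ on some ordered data set, with probability at least $9/10$.

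Taking $M=\lfloor S/(2w)\rfloor$ gives the characterization.

**Corollary 1 (Optimal rates).** Suppose $d\ge\log_2N$, $w\ge C\log^2N$, and $d,w,1/\lambda$ are polylogarithmic in $N$. Let $S$ lie between a sufficiently large power of $\log N$ and $N/\log^5N$. Consider the smallest error that can be guaranteed with probability $2/3$ for all loss families and data sets satisfying Assumptions 1 and 2. Up to polylogarithmic factors, it is $\varepsilon_p(N,S)$ in random order and $S^{-A_p/2}$ in worst-case order.

If $d,w,1/\lambda$ are only $N^{o(1)}$, the same statement holds up to factors $N^{o(1)}$, provided $S$ is large enough to run Algorithm 1.

In random order, extra memory improves the exponent exactly when $\beta^p>A_p$. The threshold on $\beta$ is $1$ for one pass and the golden ratio for two, and it increases to $2$ as $p$ grows. At or below the threshold, $N^{0.99}$ bits give the same exponent as polylogarithmically many.

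### 3.2 A logistic regression example

Let $z=(x,y)$ with $\|x\|\le1$ and $y\in\{-1,1\}$. For a fixed $\mu>0$, take

$$
f_z(\theta)=\log\big(1+e^{-y\langle x,\theta\rangle}\big)+\tfrac\mu2\|\theta\|^2 .
$$

The minimizer has norm at most $1/\mu$. After rescaling the parameter and the loss by constants depending on $\mu$ and $\beta$, both assumptions hold for any fixed $\beta$.

Apply Theorem 1 with $M=\kappa\asymp d\log^3N$. Gradient summaries give error $O((\kappa/N)^{(p+1)/2})$. Adding Hessians gives $O((\kappa/N)^{2^p-1})$. Neither bound assumes that the logistic model is correct. Theorem 2 concerns the whole smoothness class and makes no claim about this particular loss.

## 4 Discussion

We have determined the accuracy of multi-pass empirical risk minimization as a function of passes, memory, smoothness and data order. Three limits of the result remain. First, $p$ is fixed, and the dependence on dimension and condition number is not optimized. Second, the lower bound needs dimension of order $\log N$. In fixed dimension, a learner can also tabulate the risk on a grid, which may change the rate. Third, we use the same order in every pass. With a fresh shuffle in each pass, a window that crosses a pass boundary no longer contains each record once. We do not know the optimal exponent in that model.

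## 5 Proof of Theorem 1

**Proof sketch.** We assign a deterministic target radius to each checkpoint. We then show that the error from any earlier window is at most a constant times the current target. Concentration and induction complete the proof.

### 5.1 Target radii

In this section, time is measured in units of $\kappa$ records. Put $n=N/\kappa$ and $m=M/\kappa\ge1$, and rescale $\mathcal D$ and the checkpoints accordingly. Define $v(k)=\sqrt{(n-k)/(nk)}$ for $0<k\le n$, and $v(k)=0$ for $k>n$. Then

$$
v(k)\le k^{-1/2}\ \text{ for all }k>0,\qquad v(k)\le\frac{\sqrt{3(n-k)}}n\ \text{ for } n/3\le k\le n. \tag{5}
$$

For $0\le\ell\le p$ and $k\in[m,n]$, set

$$
Q_\ell(k)=\Big(\frac{\sqrt k}n\Big)^{A_\ell}k^{-\beta^\ell/2},\qquad
U_\ell(k)=\max_{k\le k'\le n}Q_\ell(k'),\qquad
V_\ell(k)=\max\Big\{Q_\ell(n),\Big(\frac{\sqrt k}n\Big)^{A_\ell}\Big\}.
$$

We have $Q_{\ell+1}(k)=Q_\ell(k)^\beta\sqrt k/n$ and $Q_\ell(n)=n^{-A_{\ell+1}/2}$. Since $Q_\ell$ is a power function, $U_\ell(k)=\max\{Q_\ell(k),Q_\ell(n)\}$.

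The function $U_\ell$ is nonincreasing and $V_\ell$ is nondecreasing. Both take values in $[\tau,1]$, and both change by at most a constant factor when the argument does. We need three further facts.

**(a)** $U_\ell(k)\le V_\ell(k')$ for all $k,k'\in[m,n]$.

Indeed, $m\ge1$ gives $Q_\ell(m)\le(\sqrt m/n)^{A_\ell}$, so $U_\ell(m)\le V_\ell(m)$.

**(b)** For $\ell\ge1$, we have $U_{\ell-1}(k)^\beta\sqrt k/n\le U_\ell(k)$ and $V_{\ell-1}(k)^\beta\sqrt k/n\le V_\ell(k)$.

These follow from $Q_{\ell-1}(k')^\beta\sqrt k/n\le Q_\ell(k')$ for $k'\ge k$, together with $1+\beta A_{\ell-1}=A_\ell$.

**(c)** $V_\ell(k)^\beta/\sqrt k\le U_\ell(k)$. For $\ell\ge1$, the left side is even at most $U_\ell(n)$.

For $\ell=0$, both sides equal $k^{-1/2}$. For $\ell\ge1$, first note that $Q_\ell(n)^\beta/\sqrt k\le Q_\ell(n)$. Next, $(\sqrt k/n)^{\beta A_\ell}/\sqrt k$ is nondecreasing in $k$ because $\beta A_\ell\ge1$, and its value at $k=n$ is $Q_\ell(n)$.

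For $k\in\mathcal D$, define the target radii

$$
\rho(\ell n)=U_\ell(m),\qquad \rho(\ell n+k)=U_\ell(k),\qquad \rho(\ell n-k)=V_\ell(k).
$$

The last target is

$$\rho(pn)=\varepsilon_p(n,m)=\kappa^{A_{p+1}/2}\varepsilon_p(N,M).$$

It therefore suffices to prove $\|a_j-\theta^\star\|\le\rho(t_j)$ for all $j$.

### 5.2 Contribution of each window

Let $s^-$ be the checkpoint preceding $s$. Put $b(0)=1$, and $b(s)=\max\{\rho(s),\rho(s^-)\}$ for $s>0$. For $k\in\mathcal D$,

$$
b(\ell n+k)\le CU_\ell(k),\qquad b(\ell n-k)\le CV_\ell(k),\qquad b(\ell n)\le V_\ell(m). \tag{6}
$$

The third bound follows from (a) and $V_0=1$. In the first two, the preceding radius is the same function at an argument within a factor of two, with one exception. If $k=\max\mathcal D>n/6$, the predecessor of $\ell n-k$ is $(\ell-1)n+k$. In that case $U_{\ell-1}(k)\le Cn^{-A_\ell/2}\le CV_\ell(k)$.

We claim that for all checkpoints $s<t$,

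$$
b(s)^\beta\,v(t-s)\le C\rho(t),\qquad \rho(t^-)^\beta/\sqrt m\le C\rho(t). \tag{7}
$$

For the second inequality, if $t=\ell n$, apply (c) with $k=m$. Otherwise (6) gives $\rho(t^-)\le C\rho(t)$, which suffices because $\rho\le1\le m$.

For the first inequality, we may assume $t-s<n$. We use (5) and (6) in each case below.

**Case 1: $t=\ell n+x$ with $x\in\mathcal D$.** Here $\rho(t)=U_\ell(x)$.

- Suppose $s=(\ell-1)n+k$ with $k\in\mathcal D$ and $k>x$. Then $v(t-s)\le\sqrt{3k}/n$. By (b), the product is at most $CU_\ell(k)\le CU_\ell(x)$.
- Suppose $s=\ell n-k$ with $k\in\mathcal D$. Then $\ell\ge1$ and $v(t-s)\le k^{-1/2}$. By (c), the product is at most $CU_\ell(n)\le CU_\ell(x)$.
- Suppose $s=\ell n+k$ with $k\in\mathcal D\cup\{0\}$ and $k<x$. Then $k\le x/2$, so $v(t-s)\le\sqrt{2/x}$. By (a), $b(s)\le CV_\ell(x)$. Now apply (c).

**Case 2: $t=\ell n-y$ with $\ell\ge1$ and $y\in\mathcal D\cup\{0\}$.** Here $\rho(t)\ge U_\ell(m)$, and $\rho(t)=V_\ell(y)$ if $y>0$.

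- Suppose $s=(\ell-1)n-k$ with $k\in\mathcal D\cup\{0\}$ and $k<y$. Then $y\ge m$, $b(s)\le CV_{\ell-1}(y)$ and $v(t-s)\le\sqrt{3y}/n$. Apply (b).
- Suppose $s=(\ell-1)n+k$ with $k\in\mathcal D$. Then $t-s\ge n/3$, so $v(t-s)\le\sqrt3(\sqrt k+\sqrt y)/n$. By (b), the $\sqrt k$ term contributes at most $CU_\ell(k)\le CU_\ell(m)$. If $y>0$, then (a) and (b) bound the $\sqrt y$ term by $CV_\ell(y)$.
- Suppose $s=\ell n-k$ with $k\in\mathcal D$ and $k>y$. Then $t-s\ge k/2$. By (c), the product is at most $CU_\ell(n)$.

This proves (7).

### 5.3 Induction over checkpoints

The buffer and all windows are cyclic intervals of the permutation. There are at most $N^2$ such intervals, and each is a uniformly random subset of its size. Work on the event of Lemma 1 for this collection. That event is uniform over the grid, so it covers anchors that depend on the data.

In our units, the lemma's factor $\eta v_N(\kappa k)$ equals $\eta\kappa^{-1/2}v(k)$, where $\eta=C\sqrt{d\log N}$. For $j=0$, this gives

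$$\|\widehat G_0(\theta)-G(\theta)\|\le\eta\kappa^{-1/2}m^{-1/2}\le\lambda\rho(0)/8 .$$

Lemma 2 then yields $\|a_0-\theta^\star\|\le\rho(0)$.

Suppose the claim holds before index $j$. Fix $\theta\in\Theta_\delta$ and put $e=\|\theta-\theta^\star\|\le2$. For $i<j$, we have $\|\theta-a_i\|^\beta\le C(e+\rho(t_i)^\beta)$. Write

$$T_{a_i}-T_{a_{i-1}}=(\mathrm{Id}-T_{a_{i-1}})-(\mathrm{Id}-T_{a_i}),$$

and apply Lemma 1 to each term of $\widehat G_j-G$. This gives

$$
\|\widehat G_j(\theta)-G(\theta)\|\le\frac{C\eta}{\sqrt\kappa}\left[\sum_{i<j}\big(e+b(t_i)^\beta\big)v(t_j-t_i)+\frac{e+\rho(t_{j-1})^\beta}{\sqrt m}\right].
$$

Since $t_j-t_i\ge m\ge1$, every value of $v$ here is at most $1$. By (7), the right side is at most

$$
\frac{C(J+1)\eta}{\sqrt\kappa}\big(e+\rho(t_j)\big)\le\frac\lambda8\big(e+\rho(t_j)\big),
$$

provided $C_0$ is large enough. Lemma 2 gives $\|a_j-\theta^\star\|\le\rho(t_j)$. The memory bound follows from the counts in Sections 2.3 and 2.4. ∎

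## 6 Proof of Theorem 2

**Proof sketch.** The hard losses contain perturbations on $p$ successively finer grids. The average perturbation in one cell determines which cell of the next grid contains the minimizer. Finding the minimizer is then a pointer-chasing problem, which we analyze by the standard round-by-round method (Nisan and Wigderson, 1993; Yehudayoff, 2020). Salehkaleybar et al. (2021) use perturbations at a single scale around an unknown minimizer in one-shot distributed learning. Here a Hadamard code keeps each record short while making sums of records hard to store.

Throughout, $L=\lceil\log_2N\rceil$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $S$ and the algorithm.

### 6.1 The loss family

Choose a power of two $K=2^{d_0}$ in $[SL,2SL)$, and a power of two $D$ in $[Kd_0,2Kd_0)$. For large $N$, we have $d_0\le\log_2N\le d$. We work in $\mathbb R^{d_0}$. Any remaining coordinates enter only through the quadratic term below.

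Since $DL^2\le4SL^4=o(N)$, we may fix an integer $k$ with

$$
DL^2\le k\le N/(2p). \tag{8}
$$

Take $Kd_0$ rows of a Hadamard matrix of order $D$, and call the resulting columns $h_1,\dots,h_D$. They have entries $\pm1$ and satisfy

$$
\sum_{j=1}^Dh_jh_j^\top=D\,I_{Kd_0}. \tag{9}
$$

View $h_j$ as a table of vectors $h_j(\omega)\in\{-1,1\}^{d_0}$, indexed by $\omega\in\{0,1\}^{d_0}$.

Let $\gamma=L^{-2}$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$, equals $1$ on $[-1/2+\gamma,1/2-\gamma]$, and has $|\psi^{(i)}|\le C\gamma^{-i}$ for $i\le q+2$. Define

$$
\Phi_j(y)=\sum_{u\in\mathbb Z^{d_0}}\langle h_j(u\bmod2),\,y-u\rangle\prod_{c=1}^{d_0}\psi(y_c-u_c).
$$

The summands have disjoint supports, so all derivatives of $\Phi_j$ of order at most $q+2$ have norm at most $L^C$. Moreover,

$$
\nabla\Phi_j(y)=h_j(u\bmod2)\quad\text{whenever }\|y-u\|_\infty\le\tfrac12-\gamma. \tag{10}
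$$

Let $\Lambda=L^{C_1}$ for a large constant $C_1\ge4$. Define amplitudes $\alpha_\ell$ and cell widths $s_\ell$ by

$$
\alpha_0=\frac1\Lambda,\qquad s_1=\frac{\alpha_0}{L^2\sqrt k},\qquad
\alpha_\ell=\frac{s_\ell^\beta}\Lambda,\qquad s_{\ell+1}=\frac{\alpha_\ell\sqrt k}{L^2N}\quad(1\le\ell\le p). \tag{11}
$$

The widths decrease and are at most $1$. Unrolling the recursion gives

$$
s_{p+1}=(\Lambda L^2)^{-A_{p+1}}\,N^{-A_p}k^{(A_p-\beta^p)/2}. \tag{12}
$$

A record is $z=(x,j,\xi)$, with $x\in[-L,L]^{d_0}$, $j\in\{1,\dots,D\}$ and $\xi\in[-L,L]^p$. Its loss is

$$
f_z(\theta)=\frac14\|\theta\|^2-\frac12\Big[\alpha_0\langle x,\theta\rangle+\sum_{\ell=1}^p\alpha_\ell s_\ell\,\xi_\ell\,\Phi_j(\theta/s_\ell)\Big].
$$

Thus $g_z(\theta)=(\theta-P_z(\theta))/2$, where

$$P_z(\theta)=\alpha_0x+\sum_{\ell=1}^p\alpha_\ell\xi_\ell\nabla\Phi_j(\theta/s_\ell).$$

Restrict the entries of $x$ and $\xi$ to multiples of $N^{-C_2}$, where the integer $C_2$ satisfies $N^{-C_2}\le s_{p+1}$. Records then have $O(\log^2N)$ bits.

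**Verification of the assumptions.** For $i\le q+1$, the $i$-th derivative of the $\ell$-th summand of $P_z$ has norm at most $L^C\Lambda^{-1}s_\ell^{\beta-i}$. Also, for all $r>0$,

$$\min\{2s_\ell^{\beta-q},\ s_\ell^{\beta-q-1}r\}\le2r^{\beta-q}.$$

For large $C_1$, it follows that $P_z$, its derivatives of order at most $\max(q,1)$, and the $(\beta-q)$-Hölder constant of $D^qP_z$ are all bounded by $1/2$ on the whole space. This gives Assumption 1 and $\nabla^2f_z\succeq I/4$.

The global minimizer of any average loss satisfies $\theta=N^{-1}\sum_iP_{z_i}(\theta)$, so its norm is at most $1/2$. This gives Assumption 2.

### 6.2 The random data

Draw $\mu\sim\mathcal N(0,I_{d_0})$. Given $\mu$, draw independently for each $i$

$$
x_i\sim\mathcal N(\mu,I_{d_0}),\qquad j_i\sim\mathrm{Unif}\{1,\dots,D\},\qquad \xi_i\sim\mathcal N(0,I_p).
$$

The record $z_i$ is obtained by clipping and rounding these variables. Below, $x_i$ and $\xi_i$ denote the unrounded values. With probability $1-o(1)$, no clipping occurs.

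The records are exchangeable, so the stream has the law of a uniformly shuffled random data set. By averaging, it suffices to prove the error bound under this law.

Split the stream into consecutive blocks $B_p,B_{p-1},\dots,B_1,B_0$, in that order. The first $p$ blocks have length $k$, and $B_0$ has length $N-pk\ge N/2$. By (8) and a Chernoff bound, with probability at least $1-pDe^{-L^2/8}$, every index $j$ occurs at least $k/(2D)$ times in each of $B_1,\dots,B_p$. Fix indices with this property.

For $1\le\ell\le p$, the table $Y_\ell=\sum_{i\in B_\ell}\xi_{i,\ell}h_{j_i}$ is Gaussian. By (9), its covariance is at least $(k/2)I$. Enlarging the probability space independently for each $\ell$, we can write

$$
Y_\ell=Y'_\ell+\sqrt{k/2}\;Z_\ell ,
$$

where $Z_\ell$ has independent standard normal entries and is independent of $Y'_\ell$.

Let $\Omega$ consist of:

- the algorithm's seed and all indices $j_i$;
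- all $x_i$ with $i\notin B_0$;
- all $\xi_{i,\ell}$ with $i\notin B_\ell$, and all tables $Y'_\ell$.

The mean $\mu$ is not included. Given $\Omega$, the inputs

$$
X_0=(x_i)_{i\in B_0},\qquad X_\ell=\big((\xi_{i,\ell})_{i\in B_\ell},\,Z_\ell\big)\quad(1\le\ell\le p)
$$

are independent. Each $Z_\ell$ is still standard normal, and $X_\ell$ determines the records of $B_\ell$.

### 6.3 Location of the minimizer

Define $y_1=\alpha_0N^{-1}\sum_ix_i$. For $1\le\ell\le p$, let $u_\ell$ be the integer vector nearest to $y_\ell/s_\ell$, put $\omega_\ell=u_\ell\bmod2$, and set

$$
y_{\ell+1}=y_\ell+\frac{\alpha_\ell}N\sum_{i=1}^N\xi_{i,\ell}\,h_{j_i}(\omega_\ell).
$$

Given $\Omega$, the posterior covariance of $\mu$ is $I/(pk+1)$. Hence $y_1$ is conditionally Gaussian with covariance $\sigma_1^2I$, where $\sigma_1\ge\alpha_0/(2\sqrt{pk+1})$. For tables $c_\ell$ determined by $\Omega$, we also have

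$$
y_{\ell+1}=y_\ell+c_\ell(\omega_\ell)+\sigma_{\ell+1}Z_\ell(\omega_\ell),\qquad \sigma_{\ell+1}=\alpha_\ell\sqrt{k/2}/N. \tag{13}
$$

In particular, $y_\ell$ is a function of $\Omega,X_0,\dots,X_{\ell-1}$. By (11),

$$
\sigma_\ell\ge cL^2s_\ell\qquad(1\le\ell\le p+1). \tag{14}
$$

Given $\Omega,y_1,\dots,y_{\ell-1}$, the vector $y_\ell$ is Gaussian with covariance $\sigma_\ell^2I$. By Lemma 3, with probability at least $1-8pd_0\gamma=1-o(1)$,

$$\|y_\ell/s_\ell-u_\ell\|_\infty\le\tfrac12-2\gamma\qquad\text{for all }\ell\le p.$$

If no clipping occurs, then also

$$\|y_{p+1}-y_\ell\|_\infty\le L\sum_{i=\ell}^p\alpha_i\le pLs_\ell/\Lambda\le\gamma s_\ell.$$

On these events, (10) applies at $y_{p+1}/s_\ell$ for every $\ell$. Thus the average unrounded loss has zero gradient at $y_{p+1}$.

For fixed $j$, the field $P_z$ is linear in $(x,\xi)$. Rounding therefore changes the gradient by at most $N^{-C_2}/4$. By strong convexity, with probability $1-o(1)$,

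$$
\|\theta^\star-y_{p+1}\|\le N^{-C_2}\le s_{p+1}. \tag{15}
$$

### 6.4 Information available after each pass

Condition on $\Omega$ throughout this subsection. Regard the memory state after block $B_\ell$ as a message from player $\ell$. Each message is a function of that player's input and the earlier messages. In each pass, the players speak in the order $p,p-1,\dots,0$.

For $0\le\ell\le p$, let $\Pi_\ell$ consist of all messages before player $\ell$'s turn in pass $\ell+1$. In particular, $\Pi_p$ is the whole transcript, which has at most $p(p+1)S$ bits. Put

$$W_\ell=(\Pi_\ell,y_1,\dots,y_\ell).$$

Let $\nu_0$ be the law of $y_1$. For $\ell\ge1$, let $\nu_\ell=\mathcal N(y_\ell+c_\ell(\omega_\ell),\sigma_{\ell+1}^2I)$, which is determined by $W_\ell$. We show by induction that

$$
\Delta_\ell:=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(y_{\ell+1}\mid W_\ell),\,\nu_\ell\big)=o(1).
$$

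Player $0$ has not spoken in $\Pi_0$, so $\Delta_0=0$.

Let $\ell\ge1$. The inputs that produce a given value of $\Pi_{\ell-1}$ form a product set. Given $\Pi_{\ell-1}$, the input $X_\ell$ is therefore independent of the other inputs.

The transcript $\Pi_{\ell-1}$ ends with player $\ell$'s message in pass $\ell$, and that player does not speak again within $\Pi_\ell$. Thus $W_\ell$ is a function of $\Pi_{\ell-1}$ and the inputs other than $X_\ell$. It follows that

$$
\mathrm{Law}(Z_\ell\mid W_\ell)=\mathrm{Law}(Z_\ell\mid\Pi_{\ell-1}).
$$

Define $e(\omega)=\mathrm{TV}\big(\mathrm{Law}(Z_\ell(\omega)\mid\Pi_{\ell-1}),\mathcal N(0,I)\big)$. By (13), $\Delta_\ell=\mathbb E\,e(\omega_\ell)$.

The function $e$ takes values in $[0,1]$ and is determined by $W_{\ell-1}$. By (14) and Lemma 3, the law of $\omega_\ell$ given $W_{\ell-1}$ is within expected total variation $\Delta_{\ell-1}+Cd_0/L^2$ of uniform. Hence

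$$
\Delta_\ell\le\Delta_{\ell-1}+\frac CL+\frac1K\sum_\omega\mathbb E\,e(\omega).
$$

The $K$ vectors $Z_\ell(\omega)$ are independent. Their mutual informations with the transcript therefore satisfy

$$
\sum_\omega I\big(Z_\ell(\omega);\Pi_{\ell-1}\big)\le I(Z_\ell;\Pi_{\ell-1})\le p(p+1)S .
$$

Pinsker's and Jensen's inequalities now give

$$
\Delta_\ell\le\Delta_{\ell-1}+\frac CL+\sqrt{\frac{p(p+1)S}{2K}}\le\Delta_{\ell-1}+\frac C{\sqrt L},
$$

which completes the induction.

The output $\widehat\theta$ is determined by $W_p$. By (14), the measure $\nu_p$ assigns probability $O(L^{-2})$ to any ball of radius $2s_{p+1}$. Thus $\|\widehat\theta-y_{p+1}\|>2s_{p+1}$ with probability $1-o(1)$. Averaging over $\Omega$ and using (15), we obtain $\|\widehat\theta-\theta^\star\|>s_{p+1}$ with probability $1-o(1)$.

It remains to choose $k$ in (12). If $\beta^p\le A_p$, take $k=\lfloor N/(2p)\rfloor$. Otherwise take $k=DL^2\le4SL^4$. In both cases, $s_{p+1}\ge(\log N)^{-C}\varepsilon_p(N,S)$. ∎

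## 7 Proof of Theorem 3

**Upper bound.** In the first pass, store a uniformly random subset $\mathcal B$ of $M$ records, and set $a_1=\mathrm{Solve}(g_{\mathcal B})$. In pass $\ell+1$, accumulate $T_{a_\ell}G$ and set

$$
a_{\ell+1}=\mathrm{Solve}\big(T_{a_\ell}G+(\mathrm{Id}-T_{a_\ell})g_{\mathcal B}\big).
$$

Put $m=M/\kappa$ and $r_\ell=m^{-A_\ell/2}\ge\tau$. On the event of Lemma 1 for $\mathcal B$, Lemma 2 gives $\|a_1-\theta^\star\|\le r_1$.

If $\|a_\ell-\theta^\star\|\le r_\ell$, the error of the next surrogate at a grid point $\theta$ is at most

$$
\frac{\eta}{\sqrt M}\|\theta-a_\ell\|^\beta\le\frac\lambda8\Big(\|\theta-\theta^\star\|+\frac{r_\ell^\beta}{\sqrt m}\Big).
$$

Since $r_\ell^\beta/\sqrt m=r_{\ell+1}$, Lemma 2 completes the induction.

**Lower bound.** Use the family of Section 6 with $k=DL^2$. In (11), keep the formulas for $\alpha_\ell$ and replace the widths by

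$$s_1=\frac{\alpha_0}{L^2},\qquad s_{\ell+1}=\frac{\alpha_\ell}{L^2\sqrt k}.$$

These still decrease and are at most $1$, so the assumptions hold as before.

Let $r=\lfloor N/(2pk)\rfloor\ge N/(4pk)$. Each of $B_p,\dots,B_1$ consists of $k$ independent records, each repeated $r$ times. These records have $x=0$, with $j$ and $\xi$ drawn as before. The remaining records form $B_0$, and all have $x=\mu$, $j=1$ and $\xi=0$.

Define $Y_\ell$ using one copy of each of the $k$ records in $B_\ell$. Then $\sigma_1\ge\alpha_0/2$, and (13) holds with

$$\sigma_{\ell+1}=\alpha_\ell r\sqrt{k/2}/N\ge c\alpha_\ell/\sqrt k .$$

So (14) holds, and the arguments of Sections 6.3 and 6.4 apply unchanged. With probability $1-o(1)$, the error exceeds

$$
s_{p+1}=(\Lambda L^2)^{-A_{p+1}}k^{-A_p/2}\ge(\log N)^{-C}S^{-A_p/2}.
$$

Averaging gives a fixed ordered data set with this property. ∎

## 8 Technical lemmas

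**Lemma 1 (Sampling without replacement).** Suppose Assumption 1 holds and $d/\lambda\le N$. Consider at most $N^2$ random nonempty subsets of the records, each uniform among the subsets of a prescribed size. Put

$$v_N(k)=\sqrt{\frac{N-k}{Nk}},\qquad \eta=C\sqrt{d\log N}.$$

With probability at least $1-1/N$, for every such subset $I$ and all $a,\theta\in\Theta_\delta$,

$$
\|(g_I-G)(\theta)\|\le\eta\,v_N(|I|),\qquad
\|(\mathrm{Id}-T_a)(g_I-G)(\theta)\|\le\eta\,\|\theta-a\|^\beta v_N(|I|).
$$

*Proof.* Take $N$ fixed numbers in $[-B,B]$. Hoeffding's (1963) inequality for sampling without replacement says that the mean of $k$ of them is within $B\sqrt{2u/k}$ of the overall mean, except with probability $2e^{-u}$. For $k\le N/2$, this bound is at most $2B\sqrt u\,v_N(k)$.

For $N/2<k<N$, the deviation equals $-(N-k)/k$ times that of the complementary sample, which gives the same bound. For $k=N$, the deviation is zero.

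Apply this to the inner products of $g_z(\theta)$ and $(g_z-T_ag_z)(\theta)$ with each vector in a $1/2$-net of the unit sphere. The net has at most $5^d$ elements. By Assumption 1 and (4), we may take $B=1$ and $B=\|\theta-a\|^\beta$, respectively. Since $|\Theta_\delta|\le(3/\delta)^d=e^{O(d\log N)}$, a union bound with $u=Cd\log N$ finishes the proof. ∎

**Lemma 2 (Solving the surrogate).** Suppose Assumptions 1 and 2 hold and $r\ge\tau$. If

$$\|\widehat G(\theta)-G(\theta)\|\le\frac\lambda8\big(\|\theta-\theta^\star\|+r\big)\qquad\text{for all }\theta\in\Theta_\delta,$$

then $\|\mathrm{Solve}(\widehat G)-\theta^\star\|\le r$.

*Proof.* Since $F$ is $\lambda$-strongly convex and $1$-smooth, the map $\theta\mapsto\theta-G(\theta)$ is $(1-\lambda)$-Lipschitz, and it fixes $\theta^\star$. Projection does not increase the distance to $\theta^\star$. Rounding and finite precision add at most $\lambda\tau/8$ per step. Successive errors therefore satisfy

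$$
e'\le(1-\lambda)e+\frac\lambda8(e+r)+\frac{\lambda\tau}8\le\Big(1-\frac\lambda2\Big)e+\frac{\lambda r}4 .
$$

The initial error is at most $1$, so the final error is at most $\tau/4+r/2\le r$. ∎

**Lemma 3 (Rounding a Gaussian).** Let $Y\sim\mathcal N(b,\sigma^2I_{d_0})$ with $\sigma\ge1$, and let $u$ be the nearest integer vector. Then

$$
\mathrm{TV}\big(\mathrm{Law}(u\bmod2),\,\mathrm{Unif}\{0,1\}^{d_0}\big)\le\frac{d_0}\sigma,\qquad
\mathbb P\big(\|Y-u\|_\infty>\tfrac12-2\gamma\big)\le8d_0\gamma .
$$

*Proof.* Shifting one coordinate by $1$ reverses its parity and changes its law by at most $1/\sigma$ in total variation. Each parity is therefore within $1/\sigma$ of uniform. Independence of the coordinates gives the first bound.

A unimodal density $\varphi$ satisfies $\sum_{i\in\mathbb Z}\varphi(t+i)\le1+2\sup\varphi$. Each coordinate modulo $1$ thus has density at most $2$. The excluded set has length $4\gamma$, and a union bound gives the second claim. ∎
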